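\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\TB}{\textbf{TrendBandits}}
\newcommand{\Anc}{\textsf{Anchor}}
\newcommand{\Trd}{\textsf{Trend}}
\newcommand{\Run}{\textsf{Run}}

\title{Non-stationary bandits with trending gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a $K$-armed bandit whose $T$ time steps split into $M$ unknown intervals. Manegueu, Carpentier and Yu obtained regret of order $\log(T)\sqrt{KMT}+TB^*$ when the gaps are roughly constant on each interval, up to a tolerance $B^*$. Later work removed the tuning, but still pays for a new interval whenever no single arm remains near-optimal. We prove the same rate, up to logarithms and without knowing $M$ or $B^*$, when the gaps on each interval are only close to those generated by $K$ polynomials of bounded degree. Every arm may then take its turn as the best one within a single interval, and the best mean may be arbitrarily rough. For piecewise polynomial means, this saves a factor of up to $\sqrt K$ over bounds based on switches or significant shifts. For H\"older means of any order, with an arbitrary common drift, it gives the minimax rate in $K$ and $T$ adaptively, up to logarithms.
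\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner pulls one of $K$ arms at each of $T$ time steps and sees only the reward of that arm. We study the restless stochastic version, in which the mean $\mu_k(t)$ of arm $k$ depends on the time $t$. The \emph{gap} of arm $k$ is $\Delta_k(t)=\max_j\mu_j(t)-\mu_k(t)$, and the regret $R_T$ is the expected sum of the gaps of the pulled arms.

The reference model is the switching bandit (\textbf{Case a}), where the means are constant on each of $M$ intervals. Its minimax regret is $\sqrt{KMT}$ up to logarithms \citep{acfs,gm}. \citet{mcy} moved the assumption from the means to the gaps. On each interval, they ask that every gap be either constant up to a factor $2^{1/4}$ or at most $2(T^{-1/2}\vee B^*)$, and that the best mean move by at most $B^*$ in $K$ steps. Their Theorem~1 states that an algorithm given $M$ and $B^*$ achieves
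\begin{equation}\label{eq:mcy}
R_T\le C\log(T)\sqrt{KMT}+CTB^*.
\end{equation}

Stronger results have appeared since. Building on the adaptive algorithm of \citet{ago}, both \citet{agl} and \citet{sk} showed that only changes of the best arm matter, and that their number need not be known. \citet{sk} obtain $\sum_m\sqrt{KT_m}$ up to logarithms, where the $T_m$ are the lengths of the \emph{significant phases}, during each of which one arm stays safe to play. This also yields the variation-budget rate of \citet{bgz} and, as \citet{suk} proved, the minimax rate for H\"older gaps. Recently \citet{zhang} obtained regret $O(\sqrt{KMT}\log^4T)$ against every arm sequence with $M$ constant pieces, for all $M$ at once and for arbitrary oblivious rewards.

All these bounds describe the environment by following one arm at a time. This is wasteful already when the means are linear in $t$. The upper envelope of $K$ lines can have $K$ pieces, and the bounds above are then of order at least $K\sqrt T$ (Proposition~\ref{prop:sep}). Yet these changes of the best arm can be anticipated from past observations.

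We show that they need not be counted. On each interval, we allow the gaps to be close to those of $K$ polynomials of degree $d$, up to a small relative error and an additive error $B_m$. Intervals with a safe arm are allowed as well, and nothing is assumed about the best mean. Our algorithm, \TB, has regret of order
\[
\Gamma_d\sum_{m=1}^M\sqrt{KT_m}+\sum_{m=1}^MB_mT_m
\]
for all such partitions simultaneously, where $\Gamma_0=\log T$ and $\Gamma_d$ is polylogarithmic for each fixed $d$. The case $d=0$ gives \eqref{eq:mcy} without tuning, and also the bound of \citet{sk}. The main contribution is the case $d\ge1$, which improves polynomially on the known rates in two of the examples of \citet{mcy}.

\medskip\noindent\textbf{Case b)} Suppose that each mean is a polynomial of bounded degree on each of $M^*$ intervals. Up to logarithms, \citet{mcy} obtain $K\sqrt{M^*T}$, plus a term involving the coefficients. We obtain $\sqrt{KMT}$, where $M\le K(M^*-1)+1$ is the size of the common refinement of the arms' partitions. When the arms share their change points, this saves a factor $\sqrt K$ and matches the rate for piecewise constant means.

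\medskip\noindent\textbf{Case c)} Suppose that the means are $\alpha$-H\"older for some unknown $\alpha>0$. Up to logarithms, we obtain the minimax rate
\[
K^{\frac{\alpha}{2\alpha+1}}T^{\frac{\alpha+1}{2\alpha+1}}.
\]
For $\alpha=2$ this is $K^{2/5}T^{3/5}$, whereas \citet{jia} obtain $K^{4/5}T^{3/5}$ with known smoothness. \citet{suk} reaches our rate when the \emph{gaps} are H\"older. For $\alpha>1$ that is a much smaller class, because the gaps have a kink whenever the two best means cross transversally. The same obstacle is noted by \citet{arg} for a continuum of arms.

\medskip
Both results persist when an arbitrary sequence is added to all the means, and this is the main difficulty. With exact polynomials, known change points and no such drift, each interval is a linear contextual bandit, and the rate $\sqrt{KT}$ follows from \citet{auer} and \citet{chu}. With drift, only differences between arms can be learned, as in semiparametric bandits \citep{kws}, and we cannot afford to learn all $K^2$ of them. A generic linear model would share information between the differences, but it can amplify approximation errors by the square root of its dimension \citep{lsw}. We instead compare each arm directly with a changing reference arm. A geometric argument shows that about $K$ pairs suffice at each level of precision.

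Section~\ref{sec:setting} gives the setting and Section~\ref{sec:alg} the algorithm. The regret bound is stated in Section~\ref{sec:regret}, applied in Section~\ref{sec:cons} and discussed in Section~\ref{sec:disc}. The appendices contain the proofs.

\section{Setting}\label{sec:setting}

Let $2\le K\le T$ and $[n]=\{1,\dots,n\}$. At time $t\in[T]$, the learner pulls an arm $k_t\in[K]$ and observes $X_{k_t,t}$. Time intervals are sets of consecutive integers. The letter $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$. Both may change from line to line.

\begin{assumption}[Rewards]\label{as:1}
The variables $(X_{k,t})_{k\in[K],t\in[T]}$ are independent, take values in $[0,1]$, and have means $\mu_k(t)$.
\end{assumption}

\noindent\textbf{Goal: regret minimization.} We bound $R_T=\E\sum_{t=1}^T\Delta_{k_t}(t)$, where the expectation includes the learner's randomization.

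\medskip\noindent\textbf{The non-stationary environment.} Let $B\ge0$ and let $d\ge0$ be an integer. An interval $I$ is \emph{$B$-anchored} if some arm $k$, called an anchor, satisfies
\[
\sum_{t\in W}\Delta_k(t)\le B|W|+\sqrt{K|W|}\qquad\text{for all intervals }W\subseteq I.
\]
It is \emph{$(d,B)$-trending} if there are real polynomials $p_1,\dots,p_K$ of degree at most $d$ whose gaps $G_k=\max_jp_j-p_k$ satisfy
\begin{equation}\label{eq:trend}
|\Delta_k(t)-G_k(t)|\le G_k(t)/100+B\qquad\text{for all }k\in[K],\ t\in I.
\end{equation}
It is \emph{$(d,B)$-regular} if it is of either kind. These properties pass to subintervals and survive an increase of $d$ or $B$. A $(0,B)$-trending interval is $B$-anchored.

\begin{assumption}[Piecewise regular gaps]\label{as:2}
The set $[T]$ is partitioned into intervals $I_1,\dots,I_M$ of lengths $T_1,\dots,T_M$, and each $I_m$ is $(d,B_m)$-regular.
\end{assumption}

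The learner knows neither the intervals, nor their kinds, nor the $B_m$. The assumption covers the following situations.
\begin{enumerate}
\item The intervals of \citet{mcy} are $2(T^{-1/2}\vee B^*)$-anchored. Indeed, under their assumption, a gap that vanishes once in an interval stays below this value throughout it.
\item The significant phases of \citet{sk} are $0$-anchored, with their safe arm as the anchor.
\item Suppose that $|\mu_k(t)-\nu(t)-p_k(t)|\le B/2$ on $I$ for all $k$, where $\nu$ is any sequence and the $p_k$ have degree at most $d$. Then $I$ is $(d,B)$-trending.
\end{enumerate}
The relative error in \eqref{eq:trend} lets a large gap deviate from the polynomial model by much more than $B$. It is the analogue of the factor $2^{1/4}$ of \citet{mcy}; see \citet{lyw} for a related condition in linear bandits.

\section{Algorithm}\label{sec:alg}

\TB\ uses two routines, \Anc\ and \Trd, one for each kind of interval. It runs one of them as an \emph{incumbent} and tests it against short-lived \emph{challengers}. We take $T=2^L$ for an integer $L$; otherwise the horizon is rounded up.

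Each routine has an accuracy parameter $\eps>0$ and is designed for the following \emph{thinned game}. It is called at the times of a deterministic set $\mathcal T\subseteq[T]$, which it does not know in advance. At time $t\in\mathcal T$ it proposes an arm $a_t$ and receives $Y_t=Z_tX_{a_t,t}$, where the $Z_t\in\{0,1\}$ are independent fair bits.

\paragraph{Active arms on anchored intervals.} \Anc$(\eps)$ is a variant of the randomized elimination of \citet{sk}. It keeps an active set $A_t$, initially $[K]$, and proposes a uniformly random active arm. The \emph{stage} of a call is $i=\lfloor\log_2|A_t|\rfloor$. Let $S^i_k(W)$ be the sum of $Y_u\mathbf 1\{a_u=k\}$ over the stage-$i$ calls $u\in W$, and put
\[
\phi_i(n)=4\big(\sqrt{2^{-i}nL}+L\big),\qquad \theta_i(n)=2^{-i}\big(\eps n/200+\sqrt{Kn}\big)+2\phi_i(n).
\]
After a stage-$i$ call at time $t$, arm $k$ is removed if $S^i_j(W)-S^i_k(W)>\theta_i(|W|)$ for some $j\in A_t$ and some interval $W$ ending at $t$. If this would remove every arm, none is removed.

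\paragraph{Estimation of trending gaps.} If $d=0$, \Trd\ is another name for \Anc. Let $d\ge1$. As in \citet{auer}, each call descends through \emph{levels} of precision $g=2,1,1/2,\dots$. Every level has its own randomness and its own copy of the following data:
\begin{itemize}
\item for each power of two $r\le K$, an ordered \emph{pool} of arms $\Pi_r$, initially empty;
\item for each $(k,h)\in[K]^2$, a set $F$ of at most $d+1$ times, initially empty, and a current \emph{cell}, which consists of an opening time and a list of samples.
\end{itemize}
When $|F|=d+1$, let $\ell_x(t)=\prod_{x'\in F\setminus\{x\}}(t-x')/(x-x')$, $x\in F$, be the Lagrange polynomials. Put $n_g=\lceil10^5L/g^2\rceil$.

A call of \Trd$(\eps)$ at time $t$ starts with $g=2$ and gap estimates $z_k=0$. It repeats the following steps while $g>\eps/2$.
\begin{enumerate}
\item Set $A=\{k:z_k\le5g\}$ and $H=\{k:z_k\le9g\}$. Let $r$ be the largest power of two not exceeding $|\{k:z_k\le7g\}|$.
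\item Replace $\Pi_r$ by $\Pi_r\cap H$. If the result is empty, start a new \emph{phase}: set $\Pi_r=H$, in a fresh uniformly random order. The \emph{hub} $h$ is the first arm of $\Pi_r$.
\item For every $k\in A$, \emph{visit} the pair $(k,h)$ by applying the first applicable rule, if any:
\begin{enumerate}
\item if $|F|\le d$, add $t$ to $F$ and open a new, empty cell;
\item if $|\ell_x(t)|>2$ for some $x\in F$, replace one such $x$ by $t$ and open a new cell;
\item if $\sum_{x\in F}|\ell_x(t)-\ell_x(s)|>10^{-3}$, where $s$ is the opening time of the current cell, open a new cell.
\end{enumerate}
\item If the cell of some pair $(k,h)$ with $k\in A$ has fewer than $n_g$ samples, take the smallest such $k$ and draw a uniform sign $\sigma$. Propose $k$ if $\sigma=1$ and $h$ otherwise. Add the sample $4\sigma Y_t$ to this cell and end the call.
\item Otherwise, let $v_k$ be the average of the samples in the cell of $(k,h)$. Set $z_k=\max_{j\in A}v_j-v_k$ for $k\in A$ and $z_k=\infty$ for $k\notin A$. Halve $g$.
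\end{enumerate}
If the call reaches a level $g\le\eps/2$, it proposes an arm with $z_k=0$. Such an arm exists at every level.

The random sign cancels the common drift. A pair is visited only when both arms have gaps of order at most $g$, so $p_k-p_h$ is small on $F$. Step~3 uses this fact to certify that the stored samples are still accurate. Rule (b) is the exchange step for barycentric spanners \citep{ak}. Step~2 adapts the randomized strategy of \citet{bls} for uniform task systems.

\paragraph{Detection of the significant change points.} For $d\ge1$, let $\lambda_d(n)$ be the Davenport--Schinzel number. It is the greatest length of a word on $n$ letters with no equal adjacent letters and no alternating subsequence $a,b,a,b,\dots$ of length $d+2$. Put $\beta_d(K)=\max_{n\le K}\lambda_d(n)/n$. Then $\beta_1(K)=1$, and \citet{sz} proved that $\beta_d(K)\le C_d\log^*K$, where $\log^*$ is the iterated logarithm. With a large absolute constant $C_0\ge10^5$, define
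\[
D=\begin{cases}C_0KL,&d=0,\\ C_0d^4\beta_d(K)K\log_2^2(2K)L^2,&d\ge1,\end{cases}
\qquad\rho(n)=\sqrt{Dn}.
\]

A dyadic interval is a set $\{j2^i+1,\dots,(j+1)2^i\}\subseteq[T]$. An \emph{episode} on a dyadic interval $J$ of length $N>LD$ starts at the current time and lasts until an alarm or the end of $J$. Its incumbent is a fresh routine with accuracy $\sqrt{LD/N}$. At each time $t$, it proceeds as follows.
\begin{enumerate}
\item Launch at most one challenger. For each power of two $n\le N/L$, a challenger with \emph{window} $[t,t+n)$ is launched with probability $q_n=1/(32\sqrt{nLN})$. It is a fresh copy of \Anc\ or \Trd, chosen by a fair coin, with accuracy $\sqrt{D/n}$ and initial \emph{score} $0$.
\item Obtain the incumbent's proposal $a_t$ and draw a fair bit $Z_t$. If $Z_t=1$, pull $a_t$, give the reward to the incumbent, and move to time $t+1$.
\item If $Z_t=0$, give $0$ to the incumbent. Time $t$ is \emph{owned} by the most recently launched challenger whose window contains $t$. If there is none, or if it has been dismissed, pull $a_t$.
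\item Otherwise, obtain the owner's proposal $b_t$ and draw a fair bit $Z'_t$. Pull $b_t$ if $Z'_t=1$ and $a_t$ if not. With $X$ the reward, give $Z'_tX$ to the owner and add $2(2Z'_t-1)X$ to its score. Let $n$ be its window length. Dismiss it if its score is at most $-8\rho(n)$, and raise an \emph{alarm} if its score is at least $4\rho(n)$.
\end{enumerate}
Random tests at many time scales come from \citet{ago}; see also \citet{wl} and \citet{sk}. \citet{zhang} likewise separates learning from testing by a coin, and measures the tests by their gain over the main learner.

\paragraph{The full procedure.} \TB\ is $\Run([T])$, where $\Run(J)$ is defined recursively and returns as soon as no time of $J$ is left. If $|J|\le LD$, it pulls arm $1$ throughout. Otherwise it plays an episode on $J$ with incumbent \Anc. After an alarm, it plays an episode on $J$ with incumbent \Trd. After a second alarm, it executes \Run\ on the left half of $J$ and then on the right half.

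\section{Regret analysis}\label{sec:regret}

Put $\Gamma_0=\log T$ and $\Gamma_d=d^2\sqrt{\beta_d(K)}\,\log(K)\log^{3/2}(T)$ for $d\ge1$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:1} hold, and run \TB\ with inputs $K$, $T$ and $d$. For every partition and all tolerances satisfying Assumption~\ref{as:2},
\[
R_T\le C\,\Gamma_d\sum_{m=1}^M\sqrt{KT_m}+C\sum_{m=1}^MB_mT_m .
\]
In particular, $R_T\le C\,\Gamma_d\sqrt{KMT}+CT\max_mB_m$.
\end{theorem}

The proof is in Appendices~\ref{app:routines} and~\ref{app:main}. The tolerances are multiplied only by an absolute constant, with no factor depending on $K$, $d$ or $T$. The input $d$ can be removed at a small cost. Write $\Gamma=\log(K)\log^2(T)$.

\begin{corollary}[Unknown degree]\label{cor:free}
Let Assumption~\ref{as:1} hold, and run \TB\ with the largest degree $\bar d\ge1$ such that $\bar d^{\,4}\beta_{\bar d}(K)\le\log_2T$. For every $d$, and every partition and tolerances satisfying Assumption~\ref{as:2} with that $d$,
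\[
R_T\le C_d\,\Gamma\sum_{m=1}^M\sqrt{KT_m}+C\sum_{m=1}^MB_mT_m .
\]
\end{corollary}

\paragraph{Comparison with earlier bounds.} No choice of partition lets a bound based on single arms reach this rate.

\begin{proposition}\label{prop:sep}
Let $T\ge K^6$, $x_k=(k-\frac12)/K$ and $\mu_k(t)=\frac12+\frac14(2x_kt/T-x_k^2)$. For every partition of $[T]$ into intervals $I_m$ and every choice of arms $j_m$,
\[
\sum_m\Big(\sqrt{K|I_m|}+\sum_{t\in I_m}\Delta_{j_m}(t)\Big)\ge K\sqrt T/11 .
\]
\end{proposition}

The bounds on $R_T$ given by \citet{mcy}, \citet{agl}, \citet{sk} and \citet{zhang} are each at least a constant times such a sum. These means are linear, so Theorem~\ref{th:main} with $d=M=1$ gives $C\log(K)\log^{3/2}(T)\sqrt{KT}$. For $K=T^{1/6}$, the guarantee improves from $T^{2/3}$ to $T^{7/12}$, up to logarithms.

\paragraph{Optimality.} Fix lengths $T_m\ge K$ and tolerances $B_m\le1/2$. The random stationary instance in the lower bound of \citet{acfs} forces regret of order $\sqrt{KT_m}$ on $I_m$. Alternatively, give mean $\frac12+B_m$ to a fresh uniformly random arm at each time, and mean $\frac12$ to the others. This forces regret at least $B_mT_m/2$. Both instances are $B_m$-anchored. Using the worse of the two on each interval, independently, shows that Theorem~\ref{th:main} is minimax optimal up to a factor $C\Gamma_d$.

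\section{Consequences in several models}\label{sec:cons}

We return to the four examples of \citet{mcy}. Assumption~\ref{as:1} is in force, and $\nu$ denotes an arbitrary unknown sequence. The proofs are in Appendix~\ref{app:cor}.

\subsection{Case a: Switching bandits}

Intervals on which one arm is always optimal are $0$-anchored. With $d=0$, Theorem~\ref{th:main} therefore gives $R_T\le C\log(T)\sum_m\sqrt{KT_m}$. Up to logarithms, this is known \citep{sk}.

\subsection{Case b: Piecewise polynomial means}

\begin{corollary}\label{cor:b}
Suppose that $[T]$ splits into $M$ intervals, on each of which every $\mu_k-\nu$ is a polynomial of degree at most $\gamma$. The algorithm of Corollary~\ref{cor:free} satisfies $R_T\le C_\gamma\Gamma\sqrt{KMT}$.
\end{corollary}

No bound on the coefficients is needed. For a fixed degree and a given number of intervals, polynomial means are thus no harder than constant means, up to logarithms.

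\subsection{Case c: Piecewise smooth means}

Let $\alpha,\Lambda>0$. Call $f$ \emph{$(\alpha,\Lambda)$-smooth} on a real interval if, on each subinterval of length $y$, it is within $\Lambda y^\alpha$ of a polynomial of degree at most $\alpha$. By Taylor's formula, this includes the $\alpha$-H\"older functions with constant $\Lambda$.

\begin{corollary}\label{cor:c}
Suppose that $\mu_k(t)=\nu(t)+f_k(t/T)$, and that $[0,1]$ splits into $M$ intervals on which every $f_k$ is $(\alpha,\Lambda)$-smooth. The algorithm of Corollary~\ref{cor:free} satisfies
\[
R_T\le C_\alpha\Gamma\Big(\sqrt{KMT}+\Lambda^{\frac1{2\alpha+1}}K^{\frac{\alpha}{2\alpha+1}}T^{\frac{\alpha+1}{2\alpha+1}}\Big).
\]
\end{corollary}

The choice $\nu=0$ gives H\"older means, and the choice $\nu=\max_k\mu_k$ gives H\"older gaps. For H\"older gaps and $M=1$, Theorem~1 of \citet{suk} is a minimax lower bound of the order of the bracket, truncated at $T$. For $M=1$ our rate is therefore optimal in $K$, $T$ and $\Lambda$, up to logarithms.

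\subsection{Case d: Piecewise monotone gaps}

\begin{corollary}\label{cor:d}
If every gap is monotone on each of at most $\upsilon$ intervals partitioning $[T]$, which may depend on the arm, then \TB\ with $d=0$ satisfies $R_T\le CK\sqrt{\upsilon T}\log T$.
\end{corollary}

The term $TB^*$ of \citet{mcy} is absent. Up to logarithms, this also follows from \citet{sk}.

\section{Discussion}\label{sec:disc}

\paragraph{Which changes are costly.} Earlier work showed that a change is harmless as long as some arm remains safe. Theorem~\ref{th:main} shows that even the loss of every safe arm is harmless while the gaps continue along a polynomial trend. The theorem concerns $R_T$, and does not imply the switching regret bound of \citet{zhang} against arbitrary comparators.

\paragraph{Open questions.} We have not optimized the constants or the logarithms, and the dependence on $d$ is probably not sharp. Our proof needs a small relative error in \eqref{eq:trend}. We do not know whether an arbitrary constant factor can be allowed when $d\ge1$, or whether it suffices that only the arms which become optimal follow a trend.

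\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2023)]{agl} Y.~Abbasi-Yadkori, A.~Gy\"orgy and N.~Lazi\'c. A new look at dynamic regret for non-stationary stochastic bandits. \emph{JMLR}, 24, 2023.
\bibitem[Akhtar et~al.(2026)]{arg} F.~Akhtar, M.~Roy and S.~Gujar. Adaptive continuum-armed bandits under H\"older gap drift. arXiv:2612.11488, 2026.
\bibitem[Auer(2002)]{auer} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
\bibitem[Auer et~al.(2002)]{acfs} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem[Auer et~al.(2019)]{ago} P.~Auer, P.~Gajane and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}, 2019.
\bibitem[Awerbuch and Kleinberg(2008)]{ak} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.
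\bibitem[Besbes et~al.(2014)]{bgz} O.~Besbes, Y.~Gur and A.~Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. \emph{NeurIPS}, 2014.
\bibitem[Borodin et~al.(1992)]{bls} A.~Borodin, N.~Linial and M.~Saks. An optimal on-line algorithm for metrical task system. \emph{J. ACM}, 39, 1992.
\bibitem[Chu et~al.(2011)]{chu} W.~Chu, L.~Li, L.~Reyzin and R.~Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.
\bibitem[Clarkson and Shor(1989)]{cs} K.~Clarkson and P.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.
\bibitem[Freedman(1975)]{fr} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3, 1975.
\bibitem[Garivier and Moulines(2011)]{gm} A.~Garivier and E.~Moulines. On upper-confidence bound policies for switching bandit problems. \emph{ALT}, 2011.
\bibitem[Jia et~al.(2023)]{jia} S.~Jia, Q.~Xie, N.~Kallus and P.~Frazier. Smooth non-stationary bandits. \emph{ICML}, 2023. Extended version with $K$ arms: arXiv:2301.12366.
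\bibitem[Krishnamurthy et~al.(2018)]{kws} A.~Krishnamurthy, Z.~S. Wu and V.~Syrgkanis. Semiparametric contextual bandits. \emph{ICML}, 2018.
\bibitem[Lattimore et~al.(2020)]{lsw} T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Liu et~al.(2023)]{lyw} C.~Liu, M.~Yin and Y.-X. Wang. No-regret linear bandits beyond realizability. \emph{UAI}, 2023.
\bibitem[Manegueu et~al.(2021)]{mcy} A.~G. Manegueu, A.~Carpentier and Y.~Yu. Generalized non-stationary bandits. arXiv:2102.00725, 2021.
\bibitem[Pasteris et~al.(2024)]{pas} S.~Pasteris, C.~Hicks, V.~Mavroudis and M.~Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. \emph{NeurIPS}, 2024.
\bibitem[Suk(2024)]{suk} J.~Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654, 2024.
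\bibitem[Suk and Kpotufe(2022)]{sk} J.~Suk and S.~Kpotufe. Tracking most significant arm switches in bandits. \emph{COLT}, 2022.
\bibitem[Szemer\'edi(1974)]{sz} E.~Szemer\'edi. On a problem of Davenport and Schinzel. \emph{Acta Arith.}, 25, 1974.
\bibitem[Wei and Luo(2021)]{wl} C.-Y. Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. \emph{COLT}, 2021.
\bibitem[Zhang(2026)]{zhang} M.~Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
\end{thebibliography}

\appendix

\section{Learning on one regular interval}\label{app:routines}

This appendix proves the following guarantee, which is all that we use about the routines later.

\begin{proposition}\label{prop:routine}
Let $\mathcal T\subseteq I$. Play the thinned game with \Anc$(\eps)$ if $I$ is $\eps/200$-anchored, or with \Trd$(\eps)$ if $I$ is $(d,\eps/200)$-trending. If $C_0$ is large enough, there are variables $w_t\ge0$, determined by the routine's randomness and feedback, such that $\E\sum_tw_t\le D/\eps$ and, for every interval $W$,
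\begin{equation}\label{eq:routine}
\sum_{t\in\mathcal T\cap W}\Delta_{a_t}(t)\le\eps|W|+\rho(|W|)+\sum_{t\in W}w_t .
\end{equation}
\end{proposition}

For $\eps\ge1$ we can take $w_t=0$. So assume $\eps<1$, and write $B=\eps/200$. Section~\ref{app:anchor} treats \Anc. For \Trd, Section~\ref{app:acc} shows that the estimates are accurate, and Sections~\ref{app:cells} and~\ref{app:pairs} count the cells. Section~\ref{app:done} concludes.

We use two standard bounds for a martingale $(V_j)_{j\le n}$ with $V_0=0$. If each increment lies in a predictable interval of length $c$, the Azuma--Hoeffding inequality gives $\P(\max_j|V_j|\ge x)\le2e^{-2x^2/(nc^2)}$. If the increments have absolute value at most $1$ and their conditional variances sum to at most $v$, the inequality of \citet{fr} gives $\P(|V_n|\ge\sqrt{2vx}+2x/3)\le2e^{-x}$.

\subsection{Anchored intervals}\label{app:anchor}

At a stage-$i$ call $u$, the variable $Y_u\mathbf 1\{a_u=k\}$ has conditional mean $\mathbf 1\{k\in A_u\}\mu_k(u)/(2|A_u|)$ and conditional variance at most $2^{-i}$. Apply Freedman's inequality with $x=6L$, the Azuma--Hoeffding inequality, and a union bound. With probability at least $1-1/T$, the following holds for all $k$, $i$ and $W$:
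\begin{itemize}
\item $S^i_k(W)$ is within $\phi_i(|W|)$ of the sum of the conditional means of its terms;
\item $\sum_{u\in\mathcal T\cap W}\Delta_{a_u}(u)\le\sum_{u\in\mathcal T\cap W}\sum_{k\in A_u}\Delta_k(u)/|A_u|+\sqrt{2L|W|}$.
\end{itemize}
Set all $w_t=0$ on this event and all $w_t=1$ off it. Then $\E\sum_tw_t\le1$, and we only need to prove \eqref{eq:routine} on the event.

Let $k^*$ be an anchor. While it is active, every test satisfies
\[
S^i_j(W)-S^i_{k^*}(W)\le2^{-i}\sum_{u\in W\cap I}\Delta_{k^*}(u)+2\phi_i(|W|)\le\theta_i(|W|).
\]
So $k^*$ never meets the removal condition.

Fix $W$, of length $n$. Let $W_i$ be the smallest interval containing its stage-$i$ calls. The $W_i$ are disjoint. Fix an arm $k$, and consider the calls in $W_i$ at which it is active. If there are at least two, then $k$ passed the test against $k^*$ at the penultimate one. The sum of $(\mu_{k^*}(u)-\mu_k(u))/(2|A_u|)$ up to that call is thus at most $2\theta_i(|W_i|)$. Adding the gaps of $k^*$ and the last call gives
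\[
\sum_{u\in\mathcal T\cap W_i:\,k\in A_u}\frac{\Delta_k(u)}{|A_u|}\le4\theta_i(|W_i|)+\theta_i(|W_i|)+1\le6\theta_i(|W_i|).
\]
Fewer than $2^{i+1}$ arms are active in stage $i$, and $i\le\log_2K\le L$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:routine} is at most
\[
12\sum_i2^i\theta_i(|W_i|)+\sqrt{2Ln}\le\eps n+C\sqrt{KLn}+CKL .
\]
This is at most $\eps n+\rho(n)$ when $n\ge KL$. When $n<KL$, the trivial bound $n\le\rho(n)$ suffices. This proves Proposition~\ref{prop:routine} for \Anc, and hence for $d=0$.

\subsection{Trending intervals: accuracy of the estimates}\label{app:acc}

From now on $d\ge1$, and $p_k$, $G_k$ are as in \eqref{eq:trend}. A sample taken at time $u$ for the pair $(k,h)$ lies in $[-4,4]$. Given everything that precedes the draw of its sign, its mean is $\mu_k(u)-\mu_h(u)=\Delta_h(u)-\Delta_k(u)$.

Let $\xi$ be the event that, in every level-$g$ cell that receives $n_g$ samples, their average is within $g/20$ of the average of these conditional means. A cell is identified by its level, its pair and its opening time. Only the first $T$ levels can be reached, since passing a level requires an earlier sample there. So there are at most $T^4$ possible cells. For each of them, the successive centered samples, padded with zeros, are martingale differences. Therefore
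\[
\P(\xi^c)\le2T^4\exp(-10^5L/12800)\le1/T .
\]

Say that level $g$ is \emph{accurate} if, at every call $t$ that reaches it, each arm satisfies on arrival
\[
|z_k-G_k(t)|\le g,\qquad\text{or}\qquad z_k=\infty\ \text{ and }\ G_k(t)>8g .
\]
With $U(x)=\{k:G_k(t)\le x\}$, accuracy implies
\begin{equation}\label{eq:chain}
U(4g)\subseteq A\subseteq U(6g)\subseteq\{k:z_k\le7g\}\subseteq U(8g)\subseteq H\subseteq U(10g).
\end{equation}

\begin{proposition}\label{prop:acc}
On $\xi$, every level is accurate, including the level at which the loop stops.
\end{proposition}

\begin{proof}
Level $2$ is accurate, because \eqref{eq:trend} gives $G_k(t)\le(1+B)/0.99\le2$. Suppose that a level $g>\eps/2$ is accurate, and note that $B\le g/100$.

Fix a pair $(k,h)$ at this level and put $f=p_k-p_h=G_h-G_k$. At each visit, \eqref{eq:chain} gives $G_k\le6g$ and $G_h\le10g$. In particular $|f|\le10g$ on $F$. Consider a visit $u$ that opens no cell, and let $s$ be the opening time of the current cell. By Lagrange interpolation,
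\[
|f(u)-f(s)|=\Big|\sum_{x\in F}f(x)\big(\ell_x(u)-\ell_x(s)\big)\Big|\le0.01g .
\]
So $f$ varies by at most $0.02g$ over the visits of one cell. Moreover, by \eqref{eq:trend}, the conditional mean of a sample taken at $u$ is within $0.16g+2B\le0.18g$ of $f(u)$.

Whenever Step~5 is executed at time $t$, we thus have, for all $k\in A$,
\[
|v_k-(p_k(t)-p_h(t))|\le0.02g+0.18g+0.05g=g/4 .
\]
By \eqref{eq:chain}, $A$ contains a maximizer of $p_j(t)$. Hence the new $z_k$ is within $g/2$ of $G_k(t)$ for $k\in A$. For $k\notin A$, we have $G_k(t)>4g=8(g/2)$. So level $g/2$ is accurate.
\end{proof}

\subsection{Few cells for each pair}\label{app:cells}

\begin{proposition}\label{prop:cells}
At each level, each pair opens at most $Cd^4L$ cells.
\end{proposition}

\begin{proof}
Rule (a) applies at most $d+1$ times. Afterwards, the product of the pairwise distances in $F$ lies between $1$ and $T^{d(d+1)/2}$. Rule (b) multiplies this product by $|\ell_x(t)|>2$, so it applies at most $d(d+1)L/2$ times.

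Consider the visits during which $F$ is a fixed set of size $d+1$, starting with the visit that creates it. At all of them, $|\ell_x|\le2$ for every $x\in F$. The real line splits into at most $d$ intervals on which $\ell_x$ is monotone. The values of $\ell_x$ along these visits therefore have total variation at most $8d$. Each application of rule (c) uses more than $10^{-3}$ of the sum of these $d+1$ variations. So it applies at most $8000d(d+1)$ times for each $F$.
\end{proof}

\subsection{Few pairs at each level}\label{app:pairs}

At each $t\in I$, rank the arms by decreasing $p_k(t)$, with ties resolved in favor of the smaller index. Write $\beta=\beta_d(K)$. We first show, by the sampling method of \citet{cs}, that large changes of rank are rare.

\begin{proposition}\label{prop:moves}
Let $x\ge1$ be an integer, and let $W_1,W_2,\ldots\subseteq I$ be intervals, any two of which share at most one time. Call $(k,j)$ an \emph{$x$-move} if arm $k$ has rank at most $x$ at some time in $W_j$, and rank at least $2x$ at another time in $W_j$. There are at most $12\beta K$ $x$-moves.
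\end{proposition}

\begin{proof}
Form a set $V$ by keeping each arm independently with probability $1/(2x)$. Its \emph{leader} at time $t$ is its best-ranked arm. Two arms $a<b$ cannot lead alternately at $d+2$ increasing times. Otherwise, for small $\eta>0$, the polynomial $p_a-p_b+\eta$ would change sign $d+1$ times. The leader therefore changes at most $\beta|V|$ times.

Take an $x$-move $(k,j)$, where $k$ has rank at most $x$ at $t$ and at least $2x$ at $t'$. At most $x-1$ arms are ahead of $k$ at $t$. At least $x$ other arms are ahead of it at $t'$. With probability at least
\[
\frac1{2x}\Big(1-\frac1{2x}\Big)^{x-1}\Big(1-\Big(1-\frac1{2x}\Big)^x\Big)\ge\frac{1-e^{-1/2}}{4x}\ge\frac1{12x},
\]
the set $V$ contains $k$, no arm of the first group, and some arm of the second. Then $k$ leads at $t$ but not at $t'$. So it gains or loses the lead between two consecutive times of $W_j$.

Each change of leader involves two arms and occurs within at most one $W_j$. Taking expectations, the number of $x$-moves is at most $12x\cdot2\beta\,\E|V|=12\beta K$.
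\end{proof}

\begin{proposition}\label{prop:pairs}
The number $N_g$ of distinct pairs visited at level $g$ satisfies $\E[N_g\mathbf 1_\xi]\le112\beta K\log_2^2(2K)$.
\end{proposition}

\begin{proof}
Condition on the table $(Z_tX_{k,t})_{k,t}$ and on the randomness of all levels coarser than $g$. A level never affects the coarser ones. So this fixes the calls that reach level $g$, and the vectors $z$ with which they arrive. It therefore fixes $A$, $H$, $r$, the pools as sets, and the phases. The orders drawn at level $g$ remain uniform. The conditioning also determines whether level $g$ is accurate. By Proposition~\ref{prop:acc}, it suffices to bound the conditional expectation of $N_g$ when it is.

Each $U(x)$ is an initial segment of the ranking, and \eqref{eq:chain} gives $|U(6g)|<2r$ and $|U(8g)|\ge r$. Hence, at every call,
\begin{equation}\label{eq:ranks}
\text{all arms of $A$ have rank at most $2r$, and all arms of rank at most $r$ are in $H$.}
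\end{equation}

Fix $r$, and consider only the calls that use $\Pi_r$. Let $W_j$ run from the first call of phase $j$ to the first call of phase $j+1$, both included. For the last phase, let it run to the end of $I$.

\smallskip\noindent\textbf{Step 1: the number of phases.} Put $x=\lceil r/2\rceil$. The $x$ best-ranked arms at the start of phase $j$ are in the pool. If the phase is not the last, each of them is missing from $H$ at some call in $W_j$. By \eqref{eq:ranks}, its rank is then at least $r+1\ge2x$. Such a phase thus yields $x$ distinct $x$-moves. By Proposition~\ref{prop:moves}, there are at most $1+24\beta K/r$ phases.

\smallskip\noindent\textbf{Step 2: the number of arms.} Let $m_j$ be the number of arms that belong to $A$ at some call of phase $j$. By \eqref{eq:ranks}, each of them either has rank below $4r$ at the start of the phase, or yields a $2r$-move in $W_j$. Since $r\le K$ and $\beta\ge1$,
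\[
\sum_jm_j\le4r(1+24\beta K/r)+12\beta K\le112\beta K .
\]

\smallskip\noindent\textbf{Step 3: the number of hubs.} Within a phase, the pools form a fixed decreasing sequence of sets. List the arms of the first pool so that every later pool is a prefix of the list. The $i$-th arm can become a hub only if it comes first, in the random order, among the first $i$ arms. This has probability $1/i$. So the expected number of hubs in the phase is at most $1+\ln K\le\log_2(2K)$.

\smallskip
The $m_j$ are fixed by the conditioning. The expected number of pairs visited with this $r$ is therefore at most $112\beta K\log_2(2K)$. There are at most $\log_2(2K)$ values of $r$.
\end{proof}

\subsection{Completion}\label{app:done}

For $t\in\mathcal T$, put $w_t=\Delta_{a_t}(t)$ if the call takes a sample or if $\xi$ fails. Put $w_t=0$ in all other cases. On $\xi$, a call that takes no sample proposes an arm with $G_k(t)\le\eps/2$. Its gap is at most $1.01\eps/2+B\le\eps$, so \eqref{eq:routine} holds.

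On $\xi$, an arm sampled at level $g$ has gap at most $10.1g+B\le11g$. A cell receives at most $n_g$ samples. Propositions~\ref{prop:cells} and~\ref{prop:pairs}, together with $\sum_{g>\eps/2}1/g\le4/\eps$, give
\[
\E\sum_tw_t\le1+\sum_{g>\eps/2}11g\,n_g\cdot Cd^4L\cdot\E[N_g\mathbf 1_\xi]\le\frac{Cd^4\beta K\log_2^2(2K)L^2}{\eps}.
\]
The constant $C$ does not depend on $C_0$, so Proposition~\ref{prop:routine} follows. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

If the horizon was rounded up, give all arms reward $0$ at the added times. This adds a $0$-anchored interval of length below $T$. Since $\sqrt T\le\sum_m\sqrt{T_m}$, only the constant is affected. We may also assume $B_m\le1$, because every interval is $1$-anchored.

Section~\ref{app:part} refines the partition, and Section~\ref{app:ext} sets up the analysis of one episode. Sections~\ref{app:false} and~\ref{app:epi} bound its alarm probability and its regret. Section~\ref{app:sum} sums over episodes.

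\subsection{Refinement of the partition}\label{app:part}

For $y>0$, call an interval $Q$ \emph{$y$-good} if it is $(d,\sqrt{y/|Q|}/200)$-regular. Subintervals of a $y$-good interval are $y$-good.

\begin{proposition}\label{prop:part}
For each $y\ge200^2$, there is a partition $\mathcal Q_y$ of $[T]$ into $y$-good dyadic intervals such that
\[
\sum_{Q\in\mathcal Q_y}\sqrt{y|Q|}\le\sum_m\big(7\sqrt{yT_m}+300B_mT_m\big).
\]
\end{proposition}

\begin{proof}
Split $I_m$ into its maximal dyadic subintervals. There are at most two of each length, so the square roots of their lengths sum to at most $7\sqrt{T_m}$. Keep halving any interval $Q$ for which $\sqrt{y/|Q|}<200B_m$. A singleton is never halved, since $B_m\le1$. The final intervals are $y$-good. Any of them that came from a halving satisfies $\sqrt{y/(2|Q|)}<200B_m$, and so $\sqrt{y|Q|}\le300B_m|Q|$.
\end{proof}

\subsection{The extended episode}\label{app:ext}

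Fix an episode on $J$ that starts at time $s$, and condition on the history before $s$. Let $\tau$ be its last time. Write $N=|J|$, $\eps=\sqrt{LD/N}$ and $\Psi=\sqrt{LDN}$. There are at most $L+1\le2L$ window lengths $n$, and they satisfy
\begin{equation}\label{eq:ids}
\eps n\le\rho(n)\le\frac\Psi L=\frac D\eps,\qquad nq_n=\frac{\rho(n)}{32\Psi},\qquad\sum_nnq_n\le\frac18 .
\end{equation}

For the analysis, extend the episode to the end of $J$, ignoring all alarms and dismissals. Up to time $\tau$, this changes neither the incumbent, nor the ownership of times, nor any challenger before its dismissal. The real episode thus ends when some extended score first reaches its upper threshold without having reached its lower one, or else at the end of $J$.

Let $\mathcal G$ be generated by the bits $Z_t$, the incumbent's randomness, and the rewards at the times with $Z_t=1$. The incumbent plays a thinned game, and its whole run is $\mathcal G$-measurable. The launches are independent of $\mathcal G$.

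Given $\mathcal G$ and the launches, each challenger owns a fixed set of times, at which the rewards keep their original laws. It therefore plays a thinned game on this set. Its score is the running sum of $\Delta_{a_t}(t)-\Delta_{b_t}(t)$ over the times it owns, plus a martingale whose increments lie in predictable intervals of length $4$. Call a challenger of window length $n$ \emph{noisy} if this martingale ever reaches $\rho(n)$ in absolute value. By the Azuma--Hoeffding inequality, the conditional probability of this is at most
\begin{equation}\label{eq:noisy}
2e^{-D/8}\le1/(8T).
\end{equation}

\subsection{Few spurious alarms}\label{app:false}

\begin{proposition}\label{prop:false}
If $J$ is $LD$-good and the incumbent is the routine for its kind, an alarm has probability at most $1/2$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:routine} applies to the incumbent and gives $\mathcal G$-measurable variables $w_t$. Suppose that a challenger with window $W$ of length $n$ raises an alarm and is not noisy. Then $\sum_{t\in W\cap J}\Delta_{a_t}(t)\ge3\rho(n)$. By \eqref{eq:routine} and \eqref{eq:ids}, this forces $\sum_{t\in W}w_t\ge\rho(n)$.

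Each time lies in at most $n$ possible windows of length $n$, and the launches are independent of $\mathcal G$. The expected number of launched windows with this last property is thus at most
\[
\sum_n\frac{nq_n}{\rho(n)}\,\E\sum_tw_t\le2L\cdot\frac1{32\Psi}\cdot\frac\Psi L=\frac1{16}.
\]
By \eqref{eq:noisy}, the probability that some challenger is noisy is at most $1/8$.
\end{proof}

\subsection{Regret of one episode}\label{app:epi}

The next bound needs no regularity of $J$, and uses no guarantee for the incumbent.

\begin{proposition}\label{prop:epi}
Every episode satisfies
\[
\E\sum_{t=s}^\tau\Delta_{k_t}(t)\le C\Psi+C\,\E\sum_{Q\in\mathcal Q_{D/2}:\ Q\subseteq[s,\tau]}\rho(|Q|).
\]
\end{proposition}

\begin{proof}
Put $\delta(W)=\sum_{t\in W}(1-Z_t)\Delta_{a_t}(t)$ for $W\subseteq[s,\max J]$. This set function is $\mathcal G$-measurable.

\smallskip\noindent\textbf{Step 1: the cost of the challengers.} The event $\{\tau\ge t\}$ and the arm $a_t$ are determined before $Z_t$ is drawn. Hence $\E\sum_{t=s}^\tau\Delta_{a_t}(t)=2\,\E\,\delta([s,\tau])$.

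When a challenger is called in the real episode, the conditional mean of $\Delta_{k_t}(t)-\Delta_{a_t}(t)$ is $-\frac12$ times that of its score increment. At all other times $k_t=a_t$. Because of dismissal, a real score never falls below $-8\rho(n)-2\ge-10\rho(n)$. Since $Nq_n\rho(n)=\Psi/(32L)$, we get
\begin{equation}\label{eq:cost}
\E\sum_{t=s}^\tau\Delta_{k_t}(t)\le2\,\E\,\delta([s,\tau])+5\sum_nNq_n\rho(n)\le2\,\E\,\delta([s,\tau])+\Psi .
\end{equation}

\smallskip\noindent\textbf{Step 2: tiles and pieces.} Let $\bar n$ be the largest window length. Cut $J$ into $N/\bar n\le2L$ blocks of length $\bar n$. A \emph{tile} is a nonempty intersection of a block, an interval of $\mathcal Q_{D/2}$, and $[s,\max J]$.

We cut each tile in the manner of the bad segments of \citet{sk}. Scanning from the left, close the current \emph{piece} $P$ as soon as $\delta(P)\ge64\rho(|P|)$, and then start a new one. Every closed piece satisfies $\delta(P)\le64\rho(|P|)+1\le65\rho(|P|)$. Every proper prefix $W$ of a piece satisfies $\delta(W)\le64\rho(|W|)$, and so does the unclosed remainder of the tile. Below, ``piece'' always means a closed piece. The pieces are $\mathcal G$-measurable.

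\smallskip\noindent\textbf{Step 3: each piece may end the episode.} For a piece $P$, let $E_P$ be the event that the extended score of some challenger launched in $P$ reaches its upper threshold within $P$, before reaching its lower one. Then $E_P$ implies $\tau\le\max P$.

An earlier challenger never takes a time from a later one. Given $\mathcal G$, the event $E_P$ thus depends only on the launches in $P$, the randomness of those challengers, and the bits $Z'_t$ and rewards at the times $t\in P$ with $Z_t=0$. So the events $E_P$ are independent given $\mathcal G$. We claim that
\begin{equation}\label{eq:detect}
\P(E_P\mid\mathcal G)\ge\frac{\rho(|P|)}{3000\Psi}.
\end{equation}

Let $n\le\bar n$ be the power of two with $|P|\le n<2|P|$. Since $P$ is $D/2$-good, it is $(d,\sqrt{D/n}/200)$-regular. Fix a kind for which this holds. Let $u$ be one of the first $\lceil|P|/4\rceil$ times of $P$. The prefix before $u$ has length at most $|P|/4$, so
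\[
\delta([u,\max P])\ge32\rho(|P|)\ge22\rho(n).
\]
Consider the event that the first launch of length $n$ in $P$ occurs at $u$ and has the chosen kind. These events are disjoint for different $u$. Each has probability at least $(1-nq_n)q_n/2\ge q_n/4$. Condition on one of them, which leaves the law of the later launches unchanged. The challenger launched at $u$ then has the following three properties.
\begin{itemize}
\item By \eqref{eq:ids}, any given time is covered by a later window with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, the times it owns in $P$ carry at least half of $\delta([u,\max P])$, hence at least $11\rho(n)$.
\item Apply Proposition~\ref{prop:routine} to its calls in $P$, given all the launches. Its accuracy is $\sqrt{D/n}$, so the sum of its gaps in $P$ is at most $2\rho(n)+\sum_tw_t$, with $\E\sum_tw_t\le\rho(n)$. With probability at least $3/4$, this sum of gaps is at most $6\rho(n)$.
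\item With probability at least $7/8$, it is not noisy.
\end{itemize}
All three hold with probability at least $3/8\ge1/4$. In that case its score stays above $-7\rho(n)$ throughout $P$, and is at least $(11-6-1)\rho(n)=4\rho(n)$ at the end of $P$. Summing over $u$ gives $\P(E_P\mid\mathcal G)\ge|P|q_n/64$. Since $n<2|P|$, this proves \eqref{eq:detect}.

\smallskip\noindent\textbf{Step 4: summation.} List the pieces $P_1,P_2,\dots$ in time order, and write $e_j=\P(E_{P_j}\mid\mathcal G)$. If $\tau\ge\min P_j$, then no $E_{P_i}$ with $i<j$ occurs. By independence and \eqref{eq:detect},
\[
\E\Big[\sum_{j:\,\min P_j\le\tau}\delta(P_j)\,\Big|\,\mathcal G\Big]\le65\cdot3000\,\Psi\sum_je_j\prod_{i<j}(1-e_i)\le C\Psi .
\]
It remains to add the remainders of the tiles that meet $[s,\tau]$. At most two tiles in each block are not whole intervals of $\mathcal Q_{D/2}$. Together with the tile containing $\tau$, these number at most $4L+1$, and by \eqref{eq:ids} each contributes at most $64\Psi/L$. Every other tile meeting $[s,\tau]$ is some $Q\in\mathcal Q_{D/2}$ contained in $[s,\tau]$, and contributes at most $64\rho(|Q|)$. Substituting in \eqref{eq:cost} completes the proof.
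\end{proof}

\subsection{Completion}\label{app:sum}

We sum square roots over the dyadic tree, in the spirit of \citet{pas}. Consider the sum of $\sqrt{|J'|}$ over all executions $\Run(J')$ generated by $\Run(J)$, including $\Run(J)$ itself. Let $\Phi(J)$ be the maximum of its expectation over the starting time. If $J_1,J_2$ are the halves of $J$, then always
\[
\Phi(J)\le\sqrt{|J|}+\Phi(J_1)+\Phi(J_2).
\]

Suppose that $J$ is $LD$-good. If $|J|\le LD$, there is no recursion. Otherwise, recursion requires an alarm with both incumbents, so by Proposition~\ref{prop:false} it has probability at most $1/2$. The halves are $LD$-good too. Since $1+4/\sqrt2\le4$, induction on $|J|$ gives $\Phi(J)\le4\sqrt{|J|}$.

Next, every dyadic $J$ that is a union of intervals of $\mathcal Q_{LD}$ satisfies
\[
\Phi(J)\le7\sum_{Q\in\mathcal Q_{LD}:\ Q\subseteq J}\sqrt{|Q|}-3\sqrt{|J|}.
\]
For $J\in\mathcal Q_{LD}$ this is the previous bound. Otherwise both halves are such unions, and the claim follows by induction because $1-3\sqrt2\le-3$.

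Apart from its recursive executions, $\Run(J)$ either plays at most two episodes, or has $|J|\le LD$ and regret at most $|J|\le\sqrt{LD|J|}$. Episodes are disjoint in time, so each $Q\in\mathcal Q_{D/2}$ lies in at most one of them. Proposition~\ref{prop:epi} now yields
\[
R_T\le C\sqrt{LD}\,\Phi([T])+C\sum_{Q\in\mathcal Q_{D/2}}\rho(|Q|)
\le C\sum_{Q\in\mathcal Q_{LD}}\sqrt{LD|Q|}+C\sum_{Q\in\mathcal Q_{D/2}}\sqrt{D|Q|}.
\]
By Proposition~\ref{prop:part}, this is at most $C\sum_m(\sqrt{LDT_m}+B_mT_m)$. Finally, $\sqrt{LD}\le C\,\Gamma_d\sqrt K$. \qed

\section{Proofs of the corollaries and of Proposition~\ref{prop:sep}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The degree $\bar d$ exists because $\beta_1(K)=1$, and it satisfies $\Gamma_{\bar d}\le C\Gamma$. Since $\beta_d(K)\le C_d\log^*T$, there is $T_0(d)$ such that $\bar d\ge d$ whenever $T\ge T_0(d)$. For such $T$, Theorem~\ref{th:main} applies with degree $\bar d$. For smaller $T$, we have $R_T\le T\le\sqrt{T_0(d)}\sum_m\sqrt{T_m}$.
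\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
With $x=t/T$, we have $4\Delta_k(t)=(x-x_k)^2-\min_j(x-x_j)^2$, and the minimum is at most $1/(4K^2)$. For each $k$, at most $3T/K$ times satisfy $|x-x_k|\le1/K$. At all other times, $\Delta_k(t)\ge3/(16K^2)$.

If $|I_m|\ge6T/K$, the gaps of $j_m$ on $I_m$ therefore sum to at least $3|I_m|/(32K^2)\ge\frac3{32}|I_m|K/\sqrt T$, where we used $T\ge K^6$. If $|I_m|<6T/K$, then $\sqrt{K|I_m|}\ge|I_m|K/\sqrt{6T}$. Summing over $m$ gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:b}]
Each interval is $(\gamma,0)$-trending. Apply Corollary~\ref{cor:free} and $\sum_m\sqrt{T_m}\le\sqrt{MT}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:c}]
Refine the partition of $[0,1]$ by a grid of mesh $1/n$. This gives at most $M+n$ time intervals, each of which is $(\lfloor\alpha\rfloor,2\Lambda n^{-\alpha})$-trending. By Corollary~\ref{cor:free},
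\[
R_T\le C_\alpha\Gamma\sqrt{K(M+n)T}+C\Lambda Tn^{-\alpha}.
\]
Take $n=\lceil(\Lambda^2T/K)^{1/(2\alpha+1)}\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:d}]
On an interval where $\Delta_k\ge0$ is monotone, the indicator $\mathbf 1\{\Delta_k(t)=0\}$ changes at most once. So it changes at most $2\upsilon-1$ times in all. Hence $[T]$ splits into at most $2K\upsilon$ intervals on which the set of optimal arms is constant. They are $0$-anchored, and Theorem~\ref{th:main} applies with $d=0$.
\end{proof}

\end{document}
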